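# From Network-Wide Gossip to One 𝕏-Learning Walker: Hops Match Rounds for Smooth Convex Losses on Lazy Reversible Networks, up to Logarithms and Sampling Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated and gossip learning, every node trains in every round. In 𝕏-Learning, one model can walk the network and train at one node per hop. We compare the two on each individual problem, for smooth convex local losses and a lazy reversible mixing matrix with smallest stationary probability $\pi_{\min}$. Suppose that $T$ rounds of training and averaging halve the distance to the solution set, at every node and from every common initial model. Then one walker following the same matrix halves the root-mean-square distance within $T\cdot\mathrm{polylog}(T/\pi_{\min})$ hops, down to a sampling-noise floor. The floor vanishes when the local losses share a minimizer. Two walkers achieve this. One averages with stale models at all dyadic time scales. The other, for networks that take one gradient step per round, stores no stale model and uses a random, data-independent learning-rate schedule.

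## 1 Introduction

### 1.1 Distributed ML: Rounds and Hops

Federated learning (FedL) [2] and decentralized gradient methods [3, 4] keep a model at each of $n$ nodes. A *round* trains all $n$ models and averages them through a mixing matrix $P$. Random-walk methods [5] keep one model. A *hop* trains it at one node and passes it to a node drawn from $P$.

Salihovic, Abdisarabshali, Langberg and Hosseinalipour [1] place both designs inside 𝕏-Learning (𝕏L). They recover FedL by deploying $n$ walkers, and they advocate using few walkers because few nodes are then active. They also compare one walker experimentally with decentralized FedL, charging each local update as one hop. This raises a basic question: **how many hops does one walker need to achieve what the whole network achieves in $T$ rounds?**

### 1.2 Notion of an Instance-Wise Comparison

Comparing two worst-case upper bounds does not answer this question, since either bound may be loose on a given problem. The speed of gossip depends on where the data sit in the graph, and the spectral gap alone predicts it poorly [11]. We therefore fix the losses and the matrix, and take the network's *actual* performance as the benchmark. That performance is measured at the worst node and the worst initial model.

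### 1.3 From $n$ Models to One

For smooth convex losses and lazy reversible $P$, we prove that **a round is worth at most polylogarithmically many hops**, until the walker reaches its sampling-noise floor. The ratio involves no mixing time, spectral gap, condition number or dimension. For uniform stationary weights and $T$ polynomial in $n$, the cost of halving the error thus falls from $nT$ local trainings to $T\,\mathrm{polylog}(n)$.

The result uses two degrees of freedom (DoF) proposed in [1]: *memory* and *elasticity* of training. Either one suffices when applied at every time scale, with elasticity covering the case of one gradient step per round. A walker with constant training parameters can be polynomially slower.

## 2 Related Work, Applications, and Challenges

### 2.1 Related Work

**(1) Random walks versus gossip.** General rates for Markovian gradient methods scale with mixing or hitting times [6, 7]. Even [6] removes the mixing time when the losses share a minimizer, provided every local loss is strongly convex. The comparisons with gossip in [6, 8, 9] are between worst-case bounds, and [10] gives worst-case lower bounds for several interacting tokens. For interpolating least squares, Mitra [12] describes distributed gradient descent through the least eigenvalue of a graph Laplacian plus local Hessians. We know of no earlier guarantee that transfers the actual speed of gossip to one walker for general smooth convex losses.

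**(2) Multi-scale training.** The stale-model rule of [1] is a Lookahead step [13], and a comment in the source file of [1] suggests keeping stale models of several ages. Our first walker is the Multilayer Lookahead of Pushkin and Barba [14] with a particular depth and weight. A related idea appears in models of synaptic memory [15]. The two-layer convergence bound in [14] is asymptotically best with the averaging switched off, whereas here the averaging can give a polynomial speedup. Our second walker draws its learning rates from a multiplicative cascade [16]. Fractal schedules have been used before for acceleration [17].

**(3) Tools.** We borrow the forward–backward martingale decomposition of Lyons and Zheng [18] (see also [19]), Halpern's anchored fixed point [20], and the stopping argument of John and Nirenberg [21]. The new steps turn fast gossip into affine lower bounds on the local losses (Lemma 2), and show that both walkers convert such bounds into progress (Lemma 4).

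### 2.2 Challenges and Design Considerations

- **Forgetting.** Successive nodes can drag a model a long way without bringing it closer to a solution. Gossip averages the displaced copies, which reduces the error. A lone model has no partner to average with.
- **No time to mix.** Gossip may converge long before the walk mixes, and the walker's model is correlated with its position. The analysis must therefore hold from every starting node, with no burn-in.

> **Box 1: The Mechanism**
>
> Fast gossip from a model $z$ yields an affine lower bound on each local loss. Along the walk, the values of these bounds at $z$ add up, while their slopes nearly cancel at every time scale. A walker must therefore either incur loss or move substantially at some time scale. Gradient steps turn loss into progress. Memory or elasticity, applied at all scales, turns movement into progress.

### 2.3 Overarching Formulation

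Let $\mathcal U$ be a finite set of nodes, and let $P$ be a stochastic matrix with a positive stationary distribution $\pi$. Node $u$ has a loss $\mathfrak L_u:\mathbb R^d\to\mathbb R$ and trains by taking $\ell_u\ge1$ gradient steps of size $\eta$. Write

$$\mathcal T_u=(\mathrm{Id}-\eta\nabla\mathfrak L_u)^{\ell_u},\qquad F_u=\eta\ell_u\mathfrak L_u,\qquad X^\star=\arg\min\sum_u\pi_uF_u .$$

If $\pi_u\ell_u$ is proportional to the size of the local dataset, $X^\star$ minimizes the global loss of [1]. Let $\operatorname{dist}(x)$ be the distance from $x$ to $X^\star$.

The *network* starts from a common model $z$, and then trains and averages:

$$\omega_0(u)=z,\qquad \omega_{k+1}(u)=\sum_vP(u,v)\,\mathcal T_v\,\omega_k(v),\qquad \operatorname{err}_T(z)=\max_u\operatorname{dist}(\omega_T(u)).\tag{1}$$

The *walker* visits a Markov chain $u_0,u_1,\dots$ with transition matrix $P$. We write $\mathbb E_u$ for expectation given $u_0=u$.

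### 2.4 Applications and Scenarios of Interest

Our assumptions on $P$ cover the following cases of (1).

1. *Centralized FedL:* $P(u,v)=\pi_v$, which is FedAvg with full local gradients.
2. *Fully decentralized FedL:* any reversible $P$ with $P(u,u)\ge1/2$.
3. *Clustered FedL:* each node puts weight at least $1/2$ on its cluster's $\pi$-average and the rest on the global $\pi$-average.
4. *One sample per hop:* let $\ell_u=1$, and let $\mathfrak L_u$ be the mean of $D_u$ smooth convex sample losses. Treat each node–sample pair as a node, with transition probabilities $P(u,v)/D_v$. Iteration (1) is unchanged, but the walker now evaluates one sample gradient per hop.

## 3 𝕏-Learning with a Single Multi-Scale Walker

Both walkers work in *epochs* of $N=2^J$ hops. Put $j=J+2$. A *block* is a dyadic integer interval $[k2^i,(k+1)2^i)\subseteq[0,N)$. An epoch maps a model $z$ to a model $z^+$, and the next epoch continues from the node reached.

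### 3.1 Random Walks with Nested Memory

Let $\rho=1/j$. Define $\mathrm{Run}_i(x)$, which uses $2^i$ hops, as follows.

- If $i=0$, set $x'=\mathcal T_ux$ at the current node $u$, and hop.
- If $i\ge1$, set $x'=\mathrm{Run}_{i-1}(\mathrm{Run}_{i-1}(x))$.
- In both cases, return $\rho x+(1-\rho)x'$.

The **nested-memory walker** sets $z^+=\mathrm{Run}_J(z)$. Level $0$ is the memory rule of [1]. The walker carries at most $J+1$ stale models.

### 3.2 Elastic Learning through a Random Cascade

Here we assume $\ell_u=1$ for all $u$. In each epoch, give every block $I$ a multiplier $\theta_I$. It equals each of $2^{-1},\dots,2^{-J}$ with probability $1/j^2$, and equals $1$ otherwise. The multipliers are independent of each other and of the walk. The **cascade walker** runs

$$x_0=z,\qquad x_{t+1}=x_t-h_t\,\eta\nabla\mathfrak L_{u_t}(x_t),\qquad h_t=\prod_{I\ni t}\theta_I,\qquad z^+=x_N .$$

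This is plain random-walk gradient descent. It carries one model and the $J+1$ current multipliers.

## 4 Convergence Analysis

Throughout, $c$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

**Assumption 1 (Smooth Convex Losses).** Each $\mathfrak L_u$ is convex and $\beta$-smooth, $0<\eta\le1/\beta$, and $X^\star\neq\emptyset$.

**Assumption 2 (Lazy Reversible Mixing).** We have $\pi_uP(u,v)=\pi_vP(v,u)$. Each node $u$ puts weight at least $1/2$ on the nodes whose row of $P$ equals its own. In particular, $P(u,u)\ge1/2$ suffices.

**Definition 1 (Excess Loss and Sampling Noise).** For $x^\star\in X^\star$, let

$$b(u)=\nabla F_u(x^\star),\qquad G_u(x)=F_u(x)-F_u(x^\star)-\langle b(u),x-x^\star\rangle\ge0,$$

$$\sigma^2=\max_{u}\max_{1\le s\le N}\frac1s\,\mathbb E_u\Big\|\sum_{t<s}b(u_t)\Big\|^2 .$$

The *centered network* is (1) run on the losses $G_u/(\eta\ell_u)$.

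The function $\sum_u\pi_uG_u$ vanishes exactly on $X^\star$. Hence every $G_u$ and its gradient vanish there, so these definitions do not depend on $x^\star$. If the local losses share a minimizer, then $\sigma=0$ and the two networks coincide.

**Theorem 1 (One Walker Matches the Network).** *Let Assumptions 1 and 2 hold. Let $\mathcal K\supseteq X^\star$ be closed and convex, possibly $\mathbb R^d$. Suppose that for some integer $T\ge2$ and some $\varepsilon\ge0$, either the network or the centered network satisfies*

$$\operatorname{err}_T(z)\le\tfrac12\operatorname{dist}(z)+\varepsilon\qquad\text{for all }z\in\mathcal K.\tag{2}$$

*Let $N$ be the least power of two with $N\ge2^{11}T$, let $\Lambda=\log(e/\pi_{\min})$, and put*

$$H=\begin{cases}j^2\Lambda^2&\text{for the nested-memory walker,}\\ j^5\Lambda^2&\text{for the cascade walker (all }\ell_u=1).\end{cases}$$

*Start at any node with any $z_0\in\mathcal K$, and project onto $\mathcal K$ after each epoch. The model $z_k$ after $k$ epochs satisfies*

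$$\mathbb E\operatorname{dist}(z_k)^2\le\underbrace{e^{-ck/H}\operatorname{dist}(z_0)^2}_{(a)}+\underbrace{C\varepsilon^2}_{(b)}+\underbrace{CH^2\,T\sigma^2}_{(c)}.\tag{3}$$

*Proof.* See Appendix A. ∎

**Interpretation of the Result.** Term $(a)$ shrinks by a constant factor every $O(TH)$ hops, and $j=O(\log T)$. Term $(b)$ is the network's own error floor. Term $(c)$ is the price of seeing one node at a time. Two examples show that the hop count and the noise term are both needed, up to logarithmic factors.

- Let one node $v$ hold $\frac12\|x-x^\star\|^2$, let all other losses be zero, and take $\eta=1$. Then $\operatorname{err}_T(z)/\operatorname{dist}(z)$ is the largest probability of missing $v$ for $T$ hops. A method that follows $P$ learns nothing about $x^\star$ before it reaches $v$.
- Take uniform FedAvg on $T^2$ nodes, with $\mathfrak L_u(x)=\frac12(x-s_u)^2$, $s_u\in\{\pm1\}$, $\ell_u=1$ and $\eta=1/T$. Then $\varepsilon=0$ and $T\sigma^2\le4/T$. Estimating the mean of the $s_u$ from $K\le T^2/2$ nodes has worst-case mean-square error of order $1/K$.

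When the data can be fitted exactly, no noise term remains and $T$ need not be known.

**Corollary 1 (Common Minimizer).** *Let Assumptions 1 and 2 hold, let the local losses share a minimizer, and let $\operatorname{dist}(z_0)\le R$. Run either walker of Theorem 1 without projection. For every $T\ge2$ and $0<\epsilon\le R/2$, after $K=O(TH\log(R/\epsilon))$ hops its model $\hat z$ satisfies*

$$\mathbb E\operatorname{dist}(\hat z)^2\le C\sup_{\operatorname{dist}(z)\le R}\operatorname{err}_T(z)^2+\epsilon^2 .$$

*The supremum term can be dropped if $\operatorname{err}_T(z)\le\operatorname{dist}(z)/2$ whenever $\operatorname{dist}(z)\le R$. One fixed schedule of epoch lengths achieves these bounds for all $T$, in $O(K\log K)$ hops.*

We next give an explicit rate. For a graph signal $\varphi:\mathcal U\to\mathbb R^d$, write

$$\|\varphi\|_\pi^2=\sum_u\pi_u\|\varphi(u)\|^2,\qquad \mathcal E(\varphi)=\tfrac12\sum_{u,v}\pi_uP(u,v)\|\varphi(u)-\varphi(v)\|^2 .$$

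**Corollary 2 (A Joint Measure of Topology and Data).** *Let Assumptions 1 and 2 hold, and let $\lambda\in(0,1]$ satisfy*

$$\mathcal E(\varphi)+2\sum_u\pi_uG_u(\varphi(u))\ge\lambda\min_{x^\star\in X^\star}\|\varphi-x^\star\|_\pi^2\qquad\text{for all }\varphi.\tag{4}$$

*Then (3) holds with $\mathcal K=\mathbb R^d$, $\varepsilon=0$ and some $T\lesssim\Lambda/\lambda$.*

*In particular, let all $\ell_u=1$ and partition $\mathcal U$ into clusters. Suppose that each cluster's $\pi$-weighted mean loss is $\mu$-strongly convex. Suppose also that $\|\varphi-\bar\varphi\|_\pi^2\le\tau\mathcal E(\varphi)$ for all $\varphi$, where $\bar\varphi$ replaces each value by its cluster's $\pi$-mean. Then one may take $1/\lambda=2/(\eta\mu)+3\beta\tau/\mu$.*

*Proof of both corollaries.* See Appendix B. ∎

**Interpretation of the Result.** The authors of [1] ask how graph signal processing might combine spatial quality with data quality. Inequality (4) does so for the network as a whole, by adding a Laplacian energy to the local excess losses. For quadratic losses with a unique global minimizer, its best constant is the least eigenvalue of $(I-P)\otimes I+\operatorname{diag}(\nabla^2F_u)$, as in [12]. The second part shows that the contraction rate needs mixing only within neighborhoods that hold enough data, however slowly the whole graph mixes.

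A supporting example shows that the multi-scale designs cannot be replaced by tuning constants.

**Proposition 1 (Constant Parameters Do Not Suffice).** *For all large even $m$, there is a network of $m^2$ nodes satisfying Assumptions 1 and 2, with uniform $\pi$, $\beta=1$ and a common minimizer, for which the following hold.*

1. *For $\eta=\ell_u=1$, inequality (4) holds with $\lambda\ge c/m^2$.*
2. *There is a starting node and a model $z_0\notin X^\star$ with the following property. For any $\eta\in(0,1]$, $\ell\ge1$ and $\rho\in[0,1]$ shared by all nodes and hops, the walker $x\leftarrow\rho x+(1-\rho)\mathcal T_ux$ has $\mathbb E\operatorname{dist}(x)^2\ge\operatorname{dist}(z_0)^2/3$ after each of its first $cm^{8/3}$ hops.*

*Proof.* See Appendix C. ∎

On this instance the network halves the error in $O(m^2\log m)$ rounds, and both of our walkers do so in $m^2\,\mathrm{polylog}(m)$ hops.

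> **Box 2: Future Research Directions**
>
> - **Sharper overhead.** Our constants and logarithmic powers are large, so the guarantee is asymptotic. We do not know whether a constant number of hops per round suffices.
> - **Other walks and losses.** The proof uses convexity and a fixed reversible matrix. It does not cover directed, time-varying or perception-aware routing.
> - **Stronger benchmarks.** Iteration (1) uses neither momentum nor gradient tracking. How many walkers are needed to match networks that do?

## 5 Conclusion

For smooth convex losses on lazy reversible networks, one walker matches the speed of network-wide training and averaging on each instance, up to logarithmic factors and sampling noise. The main obstacle is movement without progress. Nested memory removes it, and so does a random learning-rate cascade when nodes take one gradient step per round.

## References

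[1] A. Salihovic, P. Abdisarabshali, M. Langberg, S. Hosseinalipour. From federated learning to 𝕏-learning: Breaking the barriers of decentrality through random walks. arXiv:2509.03709, 2025.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] A. Nedić, A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Autom. Control*, 2009.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[5] B. Johansson, M. Rabi, M. Johansson. A simple peer-to-peer algorithm for distributed optimization in sensor networks. IEEE CDC, 2007.

[6] M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023.

[7] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, E. Moulines. First order methods with Markovian noise: From acceleration to variational inequalities. NeurIPS, 2023.

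[8] H. Hendrikx. A principled framework for the design and analysis of token algorithms. AISTATS, 2023.

[9] P. Gholami, H. Seferoglu. A tale of two learning algorithms: Multiple stream random walk and asynchronous gossip. arXiv:2504.09792, 2025.

[10] T. Yeh, X. Chen. Multi-token random-walk learning via meeting-triggered information exchange. arXiv:2610.14716, 2026.

[11] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS, 2022.

[12] P. P. Mitra. Fast convergence for stochastic and distributed gradient descent in the interpolation limit. arXiv:1803.02922, 2018.

[13] M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS, 2019.

[14] D. Pushkin, L. Barba. Multilayer Lookahead: A nested version of Lookahead. arXiv:2110.14254, 2021.

[15] M. Benna, S. Fusi. Computational principles of synaptic memory consolidation. *Nat. Neurosci.*, 2016.

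[16] B. Mandelbrot. Intermittent turbulence in self-similar cascades. *J. Fluid Mech.*, 1974.

[17] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.

[18] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[19] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[20] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.

[21] F. John, L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.*, 1961.

## Appendix A: Proof of Theorem 1

Fix an epoch starting from $z$. Let $x^\star$ be the point of $X^\star$ nearest to $z$, and put $D=\|z-x^\star\|$ and $\nu^2=N\sigma^2$. For a function $q$ on $\mathcal U$, write $q_t=q(u_t)$. Unless a range is given, sums over $t$ run over $0\le t<N$.

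### A.1 Preliminaries

Let $y^+=y-\eta\nabla\mathfrak L_u(y)$. Smoothness and convexity give

$$\mathfrak L_u(y^+)\le\mathfrak L_u(x)+\langle\nabla\mathfrak L_u(y),y-x\rangle-\tfrac\eta2\|\nabla\mathfrak L_u(y)\|^2=\mathfrak L_u(x)+\frac{\|y-x\|^2-\|y^+-x\|^2}{2\eta}.$$

Sum this over the $\ell_u$ steps, along which the loss does not increase, to get

$$\|\mathcal T_uy-x\|^2\le\|y-x\|^2+2F_u(x)-2F_u(\mathcal T_uy)\qquad\text{for all }x,y.\tag{5}$$

Each gradient step is nonexpansive, and hence so is $\mathcal T_u$.

For a block $I$, let $I^-$ and $I^+$ be its left and right halves, and let $q(I)=\sum_{t\in I}q_t$. Define

$$\|q\|_{\rm sum}^2=\sum_I\|q(I)\|^2,\qquad \|x\|_{\rm var}^2=\sum_{|I|\ge2}\|x_{\min I^+}-x_{\min I}\|^2 .$$

By binary expansion, $x_t-x_0=\sum_{I:\,t\in I^+}(x_{\min I^+}-x_{\min I})$. Therefore

$$\Big|\sum_t\langle x_t-x_0,q_t\rangle\Big|=\Big|\sum_{|I|\ge2}\langle x_{\min I^+}-x_{\min I},q(I^+)\rangle\Big|\le\|x\|_{\rm var}\|q\|_{\rm sum}.\tag{6}$$

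There are fewer than $j$ block sizes, so the Markov property gives

$$\mathbb E_u\|b\|_{\rm sum}^2\le j\nu^2,\qquad \mathbb E_u\Big\|\sum_tb_t\Big\|\le\nu.\tag{7}$$

Both bounds also hold for the truncated sequence $b_t\mathbf 1_{t<k}$.

### A.2 Cancellation from an Arbitrary Starting Node

**Lemma 1.** *For $\varphi:\mathcal U\to\mathbb R^d$, put $L=\varphi-P\varphi$, $\xi(u,v)=\varphi(v)-P\varphi(u)$ and $V(u)=\sum_vP(u,v)\|\xi(u,v)\|^2$. Suppose that $\|\xi(u,v)\|\le B$ and $\mathbb E_u\sum_tV_t\le B^2$ for all $u,v$. Then, for every $u$,*

$$\mathbb E_u\big(\|\varphi\|_{\rm var}^2+\|L\|_{\rm sum}^2\big)\lesssim j\Lambda^2B^2 .$$

*Proof.* Let $\xi_t=\xi(u_t,u_{t+1})$, $\xi^*_t=\xi(u_{t+1},u_t)$ and $B'=\sqrt j\,B$. The vector $Z_k=\big(\sum_{t\in I,\,t<k}\xi_t\big)_I$ is a Euclidean martingale with $\|Z_N\|=\|\xi\|_{\rm sum}$. Its increments have norm at most $B'$. From any stopping time, its remaining conditional variance is at most $B'^2$.

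By Doob's inequality, $Z$ moves more than $2B'$ from its value at a stopping time with conditional probability at most $1/4$. When it first does so, it has moved at most $3B'$. Restarting $k$ times gives, for any initial distribution,

$$\Pr(\|\xi\|_{\rm sum}>3kB')\le4^{-k}.$$

If $u_0\sim\pi$, the reversed path has the same law as the path, and $t\mapsto N-1-t$ permutes the blocks. So $\|\xi^*\|_{\rm sum}$ obeys the same tail bound. Conditioning on $u_0=u$ multiplies probabilities by at most $1/\pi_{\min}$. Integrating the tails gives

$$\mathbb E_u\big(\|\xi\|_{\rm sum}^2+\|\xi^*\|_{\rm sum}^2\big)\lesssim j\Lambda^2B^2.\tag{8}$$

Next, group the nodes with equal rows of $P$ into classes. By reversibility, every row of $P$ is proportional to $\pi$ within each class. Thus for $t\ge1$, the law of $u_t$ given its class $\mathcal C$ is $\pi(\cdot\mid\mathcal C)$. Since $P\varphi$ is constant on $\mathcal C$, Assumption 2 gives

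$$V(u)\ge\tfrac12\sum_{v\in\mathcal C}\pi(v\mid\mathcal C)\|L(v)\|^2\qquad(u\in\mathcal C).$$

Hence $\mathbb E_u\|L_t\|^2\le2\mathbb E_uV_t$ for $t\ge1$. Also $\|L(u)\|=\|\xi(u,u)\|\le B$. It follows that $\mathbb E_u\sum_{t=0}^N\|L_t\|^2\le4B^2$.

Finally, $\xi_t=\varphi_{t+1}-\varphi_t+L_t$ and $\xi_t^*=\varphi_t-\varphi_{t+1}+L_{t+1}$. For $I=[s,e)$ this gives

$$2L(I)=\xi(I)+\xi^*(I)+L_s-L_e,\qquad\varphi_e-\varphi_s=\xi(I)-L(I).$$

Each time is an endpoint of at most $2j$ blocks. Square these identities, sum over blocks, and apply (8). ∎

### A.3 Fast Gossip Yields Affine Lower Bounds

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Suppose that $D\ge C_0j\Lambda\nu$, and that $\operatorname{err}_T(z)\le3D/4$ for the network or the centered network. Then there are $\alpha:\mathcal U\to\mathbb R$ and $a:\mathcal U\to\mathbb R^d$ such that, for all $u$ and $x$,*

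$$\alpha(u)\le G_u(x)+\langle x-z,a(u)\rangle,\qquad\mathbb E_u\sum_t\alpha_t\ge D^2,\qquad\mathbb E_u\|a\|_{\rm sum}^2\lesssim j\Lambda^2D^2.\tag{9}$$

*Proof.* The centered problem has the same $X^\star$ and $G_u$, and has $b=0$. It therefore suffices to treat the network itself.

Let $\delta=1/T$ and $\gamma=1-\delta\ge1/2$, so that $2^{11}\le\delta N<2^{12}$. The contraction principle in the maximum norm gives a solution of

$$\varphi(u)=\mathcal T_u\,y(u),\qquad y(u)=\delta z+\gamma P\varphi(u).$$

Define $L$ and $V$ as in Lemma 1, and set

$$r=\|\varphi-z\|,\qquad\alpha=\tfrac12\big(r^2-\|y-z\|^2\big)+\langle b,\varphi-z\rangle,\qquad a=\varphi-y+b .$$

Expanding (5) around $z$ gives

$$\tfrac12\big(r(u)^2-\|y(u)-z\|^2\big)\le\langle\varphi(u)-y(u),x-z\rangle+F_u(x)-F_u(\varphi(u)).$$

Since $G_u\ge0$, we have $F_u(x)-F_u(\varphi(u))\le G_u(x)+\langle b(u),x-\varphi(u)\rangle$. This proves the first claim in (9).

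*Step 1: the size and fluctuation of $\varphi$.* Put $f=\|\varphi-x^\star\|^2$ and

$$M^2=\max_uf(u),\qquad Q=\max_u\mathbb E_u\sum_tV_t,\qquad\Xi=\max_{u,\;k\le N}\Big|\mathbb E_u\sum_{t<k}\langle b_t,\varphi_t-x^\star\rangle\Big| .$$

Apply (5) with $x=x^\star$. Convexity and the identity $\|P\varphi-x^\star\|^2=Pf-V$ give

$$f+\gamma V\le\delta D^2+\gamma Pf-2\langle b,\varphi-x^\star\rangle.\tag{10}$$

Sum the expectations of (10) along the walk with weights $\gamma^t$. By Abel summation, the last term contributes at most $2\Xi$. Hence $M^2\le(1-\gamma^N)D^2+\gamma^NM^2+2\Xi$. Since $\gamma^N\le1/2$, we get $M^2\le D^2+4\Xi$. Summing without weights gives $\gamma Q\le\delta ND^2+M^2+2\Xi$.

Lemma 1 therefore applies with $B^2=4M^2+Q\lesssim D^2+\Xi$. Split $\varphi_t-x^\star$ at $\varphi_0$, and use (6), (7) and Lemma 1:

$$\Xi\le M\nu+C(j\Lambda^2B^2)^{1/2}(j\nu^2)^{1/2}\lesssim j\Lambda\nu B .$$

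Thus $B^2\lesssim D^2+j\Lambda\nu B$. For $C_0\ge1$ this gives $B\lesssim D$ and $\Xi\lesssim D^2/C_0$. Choose $C_0$ so large that $\Xi+D\nu\le D^2/2$. Then $M\le2D$ and $r\le3D$.

*Step 2: the slopes cancel.* We have $a=L+\delta(P\varphi-z)+b$. Lemma 1 bounds the first term, and (7) bounds the third. The second satisfies

$$\|\delta(P\varphi-z)\|_{\rm sum}^2\le9\delta^2D^2\sum_I|I|^2\le18(\delta N)^2D^2 .$$

This proves the third claim in (9).

*Step 3: the values add up.* Let $e_k(u)=\|\omega_k(u)-P\varphi(u)\|$. We have $e_0\le Pr$ and $\|y-P\varphi\|\le\delta Pr$. Nonexpansiveness then gives $e_{k+1}\le Pe_k+\delta P^2r$. By hypothesis $\|\omega_T(u)-z\|\ge D/4$, so at every node

$$D/4\le Pr+e_T\le Pr+P^{T+1}r+\frac1T\sum_{k=2}^{T+1}P^kr .$$

Square this and apply Jensen's inequality. Evaluate at $u_0,\dots,u_{N-T-2}$, take expectations, and sum:

$$(N-T-1)D^2/16\le9\sum_t\mathbb E_ur_t^2 .$$

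Hence $\delta\sum_t\mathbb E_ur_t^2\ge14D^2$. Since $\|y-z\|^2\le\gamma P(r^2)$, telescoping gives

$$\mathbb E_u\sum_t\big(r_t^2-\|y_t-z\|^2\big)\ge\delta\sum_t\mathbb E_ur_t^2-\max r^2\ge5D^2 .$$

Therefore $\mathbb E_u\sum_t\alpha_t\ge\frac52D^2-\Xi-D\nu\ge D^2$. ∎

### A.4 Both Walkers Turn Movement into Progress

We first check that the cascade preserves cancellation.

**Lemma 3.** *Let the $\theta_I\in[0,1]$ be i.i.d. with $\Pr(\theta_I\ne1)\le1/j$, and let $h_t=\prod_{I\ni t}\theta_I$. For every deterministic sequence $q$, we have $\mathbb E\|hq\|_{\rm sum}^2\le2\|q\|_{\rm sum}^2$.*

*Proof.* Let $U_I=\theta_Iq_t$ if $I=\{t\}$, and let $U_I=\theta_I(U_{I^-}+U_{I^+})$ otherwise. Then $\|(hq)(I)\|\le\|U_I\|$. The vector multiplying $\theta_I$ has mean $(\mathbb E\theta_I)^{\log_2|I|}q(I)$, and $\operatorname{Var}\theta_I\le1/j$. By independence,

$$\operatorname{Var}U_I\le\operatorname{Var}U_{I^-}+\operatorname{Var}U_{I^+}+\|q(I)\|^2/j,$$

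where the first two terms are absent for singletons. Thus $\mathbb E\|U_I\|^2\le\|q(I)\|^2+\frac1j\sum_{I'\subseteq I}\|q(I')\|^2$. Sum over $I$, noting that each $I'$ lies in fewer than $j$ blocks. ∎

Put $A=j$ for the nested-memory walker and $A=j^4$ for the cascade walker, so that $H=Aj\Lambda^2$.

**Lemma 4.** *For either walker and any starting node, there are random models $x_t$, indicators $\chi_t$ and a number $W\ge0$ with the following properties.*

*(i) The sequence $\chi$ is independent of the walk, $\Pr(\chi_t=1)$ is a constant at least $1/e$, and $\mathbb E\sum_t\chi_tG_{u_t}(x_t)\le W$.*

*(ii) For every $a:\mathcal U\to\mathbb R^d$,*

$$\mathbb E\sum_t\chi_t\langle x_t-z,a_t\rangle\lesssim(AW+A^2j\nu^2)^{1/2}\big(\mathbb E\|a\|_{\rm sum}^2\big)^{1/2}.$$

*(iii) $\mathbb E\|z^+-x^\star\|^2\le D^2-W/6+C(Aj\nu^2+D\nu)$.*

*Moreover, if $b=0$, then $\|z^+-x^\star\|\le D$ always.*

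*Proof for the nested-memory walker.* Each block $I$ corresponds to one call of $\mathrm{Run}$. Let $\Delta_I=x'-x$ in that call, and let $Y=\sum_I\|\Delta_I\|^2$. Let $w_t$ be the model on arrival at $u_t$, and take $x_t=\mathcal T_{u_t}w_t$ and $\chi_t=1$.

We have $w_{\min I^+}-w_{\min I}=(1-\rho)\Delta_{I^-}$ and $x_t-w_t=\Delta_{\{t\}}$. By (6) and Cauchy–Schwarz, every sequence $q$ satisfies

$$\Big|\sum_t\langle x_t-z,q_t\rangle\Big|\le2\sqrt Y\,\|q\|_{\rm sum}.\tag{11}$$

Set $W=\mathbb E\sum_tG_{u_t}(x_t)+\rho\,\mathbb EY$. Then (i) holds. Since $\mathbb EY\le jW$, so does (ii).

A call reduces the squared distance to $x^\star$ by exactly

$$(1-\rho)\big(\|x-x^\star\|^2-\|x'-x^\star\|^2\big)+\rho(1-\rho)\|\Delta_I\|^2 .$$

For $|I|\ge2$, the difference of squares is the sum of the reductions in the two subcalls. For $I=\{t\}$, (5) bounds it below by $2G_{u_t}(x_t)+2\langle b_t,x_t-x^\star\rangle$. Unrolling the recursion gives

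$$D^2-\|z^+-x^\star\|^2\ge(1-\rho)^{J+1}\Big(2\sum_tG_{u_t}(x_t)+2\sum_t\langle b_t,x_t-x^\star\rangle+\rho Y\Big).$$

The prefactor lies in $[1/e,1]$. By (7) and (11), the expression in large parentheses has expectation at least

$$W-4j\nu\sqrt W-2D\nu\ge W/2-8j^2\nu^2-2D\nu .$$

This proves (iii). If $b=0$, that expression is nonnegative, which proves the last claim.

*Proof for the cascade walker.* Let $x_t$ be the iterates, let $\chi_t=\mathbf 1_{h_t=1}$, and let $W=\mathbb E\sum_th_tG_{u_t}(x_t)$. Property (i) holds because $(1-J/j^2)^{J+1}\ge1/e$.

Each $G_u$ is convex and $1$-smooth, with minimum $0$ at $x^\star$. So $g=\nabla G_u(x)$ satisfies $\|g\|^2\le2G_u(x)$ and $\langle g,x-x^\star\rangle\ge G_u(x)+\frac12\|g\|^2$. Together with $\|g+b\|^2\le\frac32\|g\|^2+3\|b\|^2$, these give

$$\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2-h_tG_{u_t}(x_t)-2\langle h_tb_t,x_t-x^\star\rangle+3\|b_t\|^2.\tag{12}$$

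This proves the last claim.

For $I=[s,e)$, let $\Delta_I=x_e-x_s$ and define

$$Y_I=\sum_{I'\subseteq I}\|\Delta_{I'}\|^2,\qquad S_I=\sum_{I'\subseteq I}\|(hb)(I')\|^2,\qquad R_I=\sum_{t\in I}h_tG_{u_t}(x_t)+S_I+\sqrt{Y_IS_I}.$$

We claim that

$$\mathbb E\|\Delta_I\|^2\le16j^3\,\mathbb ER_I.\tag{13}$$

Fix the walk and all multipliers except $\theta_I$. This fixes $x_s$. Let a superscript $(i)$ denote the run with $\theta_I=2^{-i}$.

Compare run $i$, with iterates $x$ and steps $h$, to run $i+1$, with iterates $x'$ and steps $h'=h/2$. At a time in $I$, write $G,G'$ for their excess losses and $g,g'$ for the gradients of these losses. Convexity gives

$$-2\langle x-x',hg-h'g'\rangle\le2(h-h')(G'-G)\le2h'G' .$$

Also $\|hg-h'g'+h'b\|^2\le6hG+6h'G'+3\|h'b\|^2$. So one step increases $\|x-x'\|^2$ by at most

$$6hG+8h'G'+3\|h'b\|^2-\langle x-x_s,hb\rangle+2\langle x'-x_s,h'b\rangle .$$

Sum over $I$, and apply (6) within $I$ to the last two terms:

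$$\|\Delta_I^{(i)}-\Delta_I^{(i+1)}\|^2\le8\big(R_I^{(i)}+R_I^{(i+1)}\big).$$

In run $J$ we have $\sum_{t\in I}h_t\le1$, so Cauchy–Schwarz gives $\|\Delta_I^{(J)}\|^2\le4R_I^{(J)}$. Telescoping from $i$ to $J$ yields

$$\|\Delta_I^{(i)}\|^2\le16j\sum_{k=0}^JR_I^{(k)} .$$

Every value of $\theta_I$ has probability at least $1/j^2$, which proves (13).

Let $Y$ and $S$ be the values of $Y_I$ and $S_I$ for the whole epoch. Lemma 3 and (7) give $\mathbb ES\le2j\nu^2$. Summing (13) over all blocks and using Cauchy–Schwarz gives

$$\mathbb EY\le16j^4\big(W+\mathbb ES+\sqrt{\mathbb EY\,\mathbb ES}\big).$$

An epoch has finitely many outcomes, so $\mathbb EY$ is finite. Hence

$$\mathbb E\|x\|_{\rm var}^2\le\mathbb EY\lesssim AW+A^2j\nu^2 .$$

Property (ii) now follows from (6) and from Lemma 3 applied to the multipliers $\mathbf 1_{\theta_I=1}$.

Finally, sum (12) and split $x_t-x^\star$ at $z$. The $h_t$ are independent of the walk and have a common mean, so $\|\mathbb E\sum_th_tb_t\|\le\nu$. Therefore

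$$\mathbb E\|z^+-x^\star\|^2\le D^2-W+2\sqrt{\mathbb EY\,\mathbb ES}+2D\nu+3\nu^2\le D^2-W/2+C(Aj\nu^2+D\nu).$$

This proves (iii). ∎

### A.5 Completing the Proof

Let $D_0=\max\{4\varepsilon,C_1H\nu\}$, where $C_1\ge C_0$ is a large absolute constant.

Suppose first that $D>D_0$. By (2), Lemma 2 applies. Put $x=x_t$ in the first inequality of (9), multiply by $\chi_t$, sum, and take expectations. Parts (i) and (ii) of Lemma 4 give

$$D^2/e\le W+C(AW+A^2j\nu^2)^{1/2}\sqrt j\,\Lambda D\le W+C\sqrt{HW}\,D+CH\nu D .$$

The last term is at most $CD^2/C_1$. For large $C_1$ we therefore get $W\ge cD^2/H$, with $c$ independent of $C_1$. Also $Aj\nu^2+D\nu\le2D^2/(C_1H)$. Increasing $C_1$ if needed, part (iii) gives

$$\mathbb E\|z^+-x^\star\|^2\le(1-c'/H)D^2$$

for an absolute constant $c'\in(0,1)$.

If instead $D\le D_0$, part (iii) gives $\mathbb E\|z^+-x^\star\|^2\le D^2+CD_0^2/H$.

Projection onto $\mathcal K$ does not increase the distance to $x^\star$. Both bounds hold from every starting node, so the Markov property gives

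$$\mathbb E\operatorname{dist}(z_{k+1})^2\le(1-c'/H)\,\mathbb E\operatorname{dist}(z_k)^2+CD_0^2/H .$$

Iterating, and using $\nu^2\le2^{12}T\sigma^2$, proves (3). ∎

## Appendix B: Proofs of Corollaries 1 and 2

**Corollary 1.** Here $\sigma=0$. Take $\mathcal K=\{x:\operatorname{dist}(x)\le R\}$. By Lemma 4, no epoch increases the distance to $X^\star$, so the projection is never active. Apply Theorem 1 with $\varepsilon=\sup_{z\in\mathcal K}\operatorname{err}_T(z)$, or with $\varepsilon=0$ under the halving hypothesis.

For the fixed schedule, let stage $i=1,2,\dots$ run $2^{i-J}$ consecutive epochs of length $2^J$, for each $J=1,\dots,i$. The first stage with $2^i\ge K$ contains the required epochs, and it ends within $O(K\log K)$ hops of the start. The other epochs do not increase the distance. ∎

**Corollary 2.** The proof of Lemma 1 shows that $P$ acts on class means through a reversible matrix whose diagonal entries are at least $1/2$. The spectrum of $P$ therefore lies in $[0,1]$, and $\|Pf\|_\pi^2\le\|f\|_\pi^2-\mathcal E(f)$.

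Let $\psi_k$ be the centered network's models just after the $k$-th training step, with $\psi_0=z$. Thus $\omega_k=P\psi_k$. Put $s_k=\min_{x^\star\in X^\star}\|\psi_k-x^\star\|_\pi^2$. By (5),

$$s_{k+1}\le s_k-\mathcal E(\psi_k)-2\sum_u\pi_uG_u(\psi_{k+1}(u)).$$

Two consecutive steps and (4) give $s_{k+2}\le s_k-\lambda s_{k+1}\le s_k-\lambda s_{k+2}$. Since $\operatorname{dist}$ is convex,

$$\operatorname{err}_{2k}(z)^2\le s_{2k}/\pi_{\min}\le(1+\lambda)^{-k}\operatorname{dist}(z)^2/\pi_{\min}.$$

So (2) holds with $\varepsilon=0$ and some $T\lesssim\Lambda/\lambda$.

For the cluster statement, $X^\star$ is a single point $x^\star$. Each $G_u$ is nonnegative and $\eta\beta$-smooth, so

$$G_u(\bar\varphi(u))\le2G_u(\varphi(u))+\eta\beta\|\varphi(u)-\bar\varphi(u)\|^2 .$$

Strong convexity on each cluster gives $\frac{\eta\mu}2\|\bar\varphi-x^\star\|_\pi^2\le\sum_u\pi_uG_u(\bar\varphi(u))$. Therefore

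$$\|\varphi-x^\star\|_\pi^2=\|\bar\varphi-x^\star\|_\pi^2+\|\varphi-\bar\varphi\|_\pi^2\le\frac4{\eta\mu}\sum_u\pi_uG_u(\varphi(u))+\Big(1+\frac{2\beta}\mu\Big)\tau\mathcal E(\varphi).$$

Since $\mu\le\beta$, the stated value of $\lambda$ satisfies (4). ∎

## Appendix C: Proof of Proposition 1

Take a ring of $m$ cliques, with nodes $(a,i)\in\mathbb Z_m\times\{1,\dots,m\}$. Let $P((a,i),(a',i'))=P_0(a,a')/m$, where $P_0$ is the lazy simple random walk on $\mathbb Z_m$. Let $\vartheta=2\pi/m$, let $e_a\in\mathbb R^2$ be the unit vector at angle $\vartheta a$, and let $o=(0,1)$. For $(x,y)\in\mathbb R^2\times\mathbb R$, set

$$\mathfrak L_{(a,i)}(x,y)=\tfrac12\min\{0,\langle x,e_a\rangle\}^2+\tfrac12y^2\,\mathbf 1_{(a,i)=o}.$$

The first term averages to $\|x\|^2/8$ over the nodes, so $X^\star=\{0\}$.

*Part 1.* Let $\bar\varphi_a$ be the mean of $\varphi$ on clique $a$. Separating the edges within cliques from those between cliques gives

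$$\mathcal E(\varphi)\ge\frac1{2m^2}\sum_{a,i}\|\varphi(a,i)-\bar\varphi_a\|^2+\frac1{4m}\sum_a\|\bar\varphi_{a+1}-\bar\varphi_a\|^2 .$$

Hence $\max_u\|\varphi(u)-\varphi(o)\|^2\lesssim m^2\mathcal E(\varphi)$. Write $\varphi(o)=(x,y)$ and $\Gamma=\sum_u\pi_u\mathfrak L_u(\varphi(u))$. Then $y^2\le2m^2\Gamma$ and $\|x\|^2/8\le2\Gamma+\max_u\|\varphi(u)-\varphi(o)\|^2$. These bounds give (4) with $\lambda\ge c/m^2$.

*Part 2.* On these losses, the walker's update is a single gradient step of size $h=(1-\rho)(1-(1-\eta)^\ell)\in[0,1]$. Start at node $(0,2)$ with $z_0=(e_0,1)$, and let $K\le cm^{8/3}$. It suffices to show that $\mathbb Ey_K^2\ge2/3$ or $\mathbb E\|x_K\|^2\ge2/3$.

Suppose that $h\le m^{-2/3}$. The standard bound $P_0^t(0,0)\lesssim1/m+t^{-1/2}$ shows that the expected number of visits to $o$ is $O(K/m^2+\sqrt K/m)$. Each visit multiplies $y$ by $1-h$. So $\mathbb Ey_K\ge1-C(c+m^{-1/3})$, which suffices for small $c$ and large $m$.

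Suppose now that $h>m^{-2/3}$. Let $\zeta_t$ be the signed angle from $x_t$ to the current vector $e_a$, tracked in $\mathbb R$ from $\zeta_0=0$. Put $p_t=(|\zeta_t|-\pi/2)_+$. Let $\tau$ be the first time that $p_t>\pi/4$, or $K$ if that is earlier.

For $t<\tau$, training lowers $|\zeta_t|$ by

$$p_t-\arctan((1-h)\tan p_t)\in[hp_t/2,\;p_t].$$

It multiplies $\|x_t\|^2$ by a factor in $[0,1]$ that is at least $1-2hp_t^2$. The hop then adds a symmetric increment in $\{0,\pm\vartheta\}$ to the angle.

Let $q_t=(p_t-\vartheta)_+$. The function $(|\zeta|-\pi/2-\vartheta)_+^3$ has second derivative at most $6p_t$ within $\vartheta$ of the angle after training. Thus for $t<\tau$,

$$\mathbb E[\zeta_{t+1}^2-\zeta_t^2\mid\text{past}]\le\vartheta^2-hp_t,\qquad\mathbb E[q_{t+1}^3-q_t^3\mid\text{past}]\le\tfrac32\vartheta^2p_t-\tfrac h2q_t^3 .$$

Summing up to $\tau$ gives

$$h\,\mathbb E\sum_{t<\tau}p_t\le K\vartheta^2,\qquad\mathbb Eq_\tau^3+\frac h2\,\mathbb E\sum_{t<\tau}q_t^3\le\frac{3K\vartheta^4}{2h}.$$

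In particular, $\Pr(\tau<K)\lesssim K\vartheta^4/h\lesssim c$.

Put $w=\vartheta/\sqrt h\ge\vartheta$. Considering $p_t\le2w$ and $p_t>2w$ separately gives $p_t^2\le2wp_t+4q_t^3/w$. Therefore

$$h\,\mathbb E\sum_{t<\tau}p_t^2\le14K\vartheta^3/\sqrt h\lesssim c .$$

It follows that

$$\mathbb E\|x_K\|^2\ge1-\Pr(\tau<K)-2h\,\mathbb E\sum_{t<\tau}p_t^2\ge1-Cc,$$

which is at least $2/3$ for small $c$. ∎
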